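# Quasi-Monte Carlo Simulation of Queues and Jackson Networks over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Summary.** Lécot and Tuffin simulate $L$ paths of a Markov chain together, sort them at each step and advance them with a quasi-random point set. Their error bound after $n$ steps is of order $nL^{-1/2}$, while their experiments on queues suggest an error close to $1/L$ that does not grow with $n$. We prove this behavior, up to logarithmic factors and without any mixing or stability assumption, for randomized versions of the method. Sorting achieves it for one-dimensional chains driven by finitely many monotone non-expansive events. For open Jackson networks with $d$ stations, started empty, sorting gives the rate $L^{-1/2-1/(2d)}$ and a balanced halving rule gives $1/L$. The constants depend on $d$ and on lower bounds for event probabilities, and remain bounded at critical load. We also show that the original deterministic scheme in base 2 fails at long horizons for the critical M/M/1 queue, and that a suitable deterministic sequence of nets repairs it.

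**Key words:** Markov Chains, Quasi-Monte Carlo, Array-RQMC, Queueing Networks, Heavy Traffic

## 1 Introduction

This paper concerns the simulation of queueing models over many steps. The difficult case is a load close to one, where the chain spreads over many states and forgets its past slowly or not at all.

We first fix the model. Let $E\subset\mathbb Z^d$. A finite set of *events* is given, and event $e$ has a probability $p_e$ and a map $\phi_e:E\to E$. The chain $(Y_n)_{n\in\mathbb N}$ starts from a fixed state $i^0$. At each step an event $e$ is drawn independently and $Y_{n+1}=\phi_e(Y_n)$. We write $\mu=\delta_{i^0}$ and $Pu=\sum_e p_e\,u\circ\phi_e$, so that $\mathbb E\,u(Y_n)=\mu P^nu$. For $z\in\mathbb Z^d$, let $u_z$ be the characteristic function of $\{i: i\ge z\}$, with the coordinatewise order.

Monte Carlo (MC) estimates $\mu P^nu_z$ from $L$ independent paths, with a root mean square error of at most $\frac12L^{-1/2}$ for every $n$. Quasi-Monte Carlo (QMC) methods aim at an error close to $1/L$.

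Throughout, $L=2^q$ with $q\ge1$. A *net* means a $(0,q,2)$-net in base 2, that is, a set of $L$ points of $[0,1)^2$ with exactly one point in each dyadic rectangle of area $1/L$. A sequence is a *$(0,2)$-sequence* if, for all $a,k\geq 0$, the points with indices in $[a2^k,(a+1)2^k)$ form a $(0,k,2)$-net [Nie92]. A *scrambled net* is obtained by applying Owen's nested uniform scrambling independently to the two coordinates of a net. It is almost surely a net. We shall use the following bound from [Owe97].

**Lemma 1** *If $X$ is a scrambled net and $f\in L^2([0,1)^2)$ has integral zero, then*
$$\mathbb E\Big(\sum_{\mathbf x\in X}f(\mathbf x)\Big)^2\le 2L\|f\|_2^2 .$$

Lécot and Tuffin [LT04] treat the case $d=1$. They sort the $L$ states at each step and advance them with the next block of $L$ points of a low-discrepancy sequence. Under a variation condition on $P$ they prove an error bound of order $nL^{-1/2}$, which is weaker than that of MC. Their queueing experiments show rates between $L^{-0.83}$ and $L^{-0.92}$, and no growth with $n$.

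The randomized form of the method is called Array-RQMC. A variance bound $O(L^{-3/2})$ is proved in [LLT08] for a class of one-dimensional chains. Multidimensional states are treated in [ELLN10, ELL23], and in [GC15], where the mean square error is shown to be $o(L^{-1})$. Rates for Metropolis–Hastings chains are given in [DDPZ26]. The gap between proved and observed rates is discussed in [LMLT18, HO26].

The bounds known to us that do not grow with $n$ rely on a rate of contraction or mixing. This is the case in [DDPZ26, Remark 3.7], in [Ger25], and in [SYKY18] for deterministic routers. Such rates degenerate as the load tends to one. The closest result without mixing is the logarithmic interval discrepancy of the rotor-router model [CDST07]. It concerns a different algorithm and uses the explicit kernel of the simple random walk on $\mathbb Z$.

We prove three results.

- **Single queues (Theorem 1).** Let $d=1$ and let each $\phi_e$ be nondecreasing and 1-Lipschitz. With independently scrambled nets, the mean square error for $\mathbb P[Y_n\ge z]$ is $O(\chi L^{-2}\log L\,\log(2+L\sigma_n))$. Here $\chi=\sum_e1/p_e$, and $\sigma_n$ is the largest mean absolute deviation of the chain up to time $n$.
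- **Networks (Theorem 2).** For an open Jackson network with infinite buffers, started empty, the root mean square error for $\mathbb P[Y_n\ge z]$ is $O(L^{-1/2-1/(2d)})$ with sorting and $O(L^{-1})$ with balanced halving, up to powers of $\log(nL)$. The constants depend only on $d$ and on a lower bound for the probabilities of a null event and of a connecting set of routes. Stations may be stable, critical or overloaded, in any combination.
- **Deterministic nets (Theorems 3 and 4).** On the critical M/M/1 queue, the scheme of [LT04] has error $\min(1,\sqrt n/L)$ up to logarithmic factors, for every $(0,2)$-sequence in base 2 and $n\ge C\log L$. Yet there is one sequence of nets which gives error $O(L^{-1}\log L\,\log(nL))$ for all $n$ and all chains of Theorem 1 with ordered maps and bounded jumps. The constant depends on the jump bound and the smallest event probability.

The upper bounds have a common source. The error of one step is controlled by the variation of the *effect of one event* on the final expectation. We show that the squares of these variations, summed over all steps, are bounded by a power of a logarithm.

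Section 2 describes the method and Section 3 proves the two main bounds. Section 4 is devoted to deterministic nets. Section 5 draws consequences for continuous time and for the steady state, and Section 6 lists what remains open.

## 2 The Method

At step $m$ we hold an array $I^m=(i^m_0,\dots,i^m_{L-1})$ of states, with $i^0_\ell=i^0$, and approximate $\mu P^m$ by
$$\mu^m:=\frac1L\sum_{0\le\ell<L}\delta_{i^m_\ell}.$$
Partition $[0,1)$ into consecutive intervals $J_e$ of lengths $p_e$. After possibly relabeling the states, we generate numbers $y^m_\ell\in[0,1)$ and put
$$i^{m+1}_\ell=\phi_e(i^m_\ell)\quad\text{if } y^m_\ell\in J_e .$$

The quality of a step is measured by the sums
$$B^m(z,J):=\sum_{0\le\ell<L}u_z(i^m_\ell)\big(1_J(y^m_\ell)-|J|\big),$$
where $z\in\mathbb Z^d$ and $J$ is a subinterval of $[0,1)$. Let $\mathcal F_m$ be the history before the $y^m_\ell$ are generated, and let $\Delta\ge1$. A rule is *$\Delta$-balanced* if each $y^m_\ell$ is uniform given $\mathcal F_m$ and
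$$\mathbb E\big[B^m(z,J)^2\mid\mathcal F_m\big]\le\Delta^2\quad\text{for all } m,z,J .$$
For MC, $\Delta$ is of order $\sqrt L$. We use two better rules.

**Sorting.** Split the states into two equal blocks according to their first coordinate. Split each block according to the second coordinate, and continue cyclically through the coordinates for $q$ levels. This is the split sort reviewed in [LMLT18]; for $d=1$ it is the ordinary sort. Take a scrambled net $X^m$, independent of the past. Let $y^m_\ell$ be the second coordinate of its point in $[\ell/L,(\ell+1)/L)\times[0,1)$.

The second rule relies on the following result [ALS21, Algorithm 1 and Theorem 1.1].

**Lemma 2** *There is a randomized algorithm which, given vectors $v_1,\dots,v_a\in\mathbb R^b$ of Euclidean norm at most 1, finds with probability at least $1/2$ signs such that $\|\sum_j\pm v_j\|_\infty=O(\log(2ab))$. Its cost is proportional to the number of nonzero entries of the vectors.*

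**Halving.** Rank the states in each coordinate, breaking ties arbitrarily. Each label $\ell$ becomes a point of $\{0,\dots,L-1\}^d$. Associate with it its incidence vector with respect to the dyadic boxes of this cube, divided by $(q+1)^{d/2}$. Start with all labels in one class, and repeat the following $q$ times.

- In each class, run the algorithm of Lemma 2 until it succeeds. Multiply all signs of the class by one independent fair sign.
- The sign of $\ell$ gives the next binary digit of $y^m_\ell$. Split each class according to this digit.

The remaining digits are independent and fair.

Repeated halving and dyadic decomposition are standard in discrepancy theory [Mat99, ALS21]; see [BJ25] for their use in QMC integration. For fixed $d$, either rule takes $O(Lq^{d+1})$ expected operations per step.

**Proposition 1** *Sorting is $\Delta$-balanced with $\Delta^2=1+q/2$ if $d=1$, and with $\Delta^2=C_dL^{1-1/d}$ if $d\ge2$. Halving is $\Delta$-balanced with $\Delta=C_d\,q^{3d/2+2}$.*

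*Proof.* Consider sorting. Each $y^m_\ell$ is uniform because the two coordinates are scrambled independently. Say that a block is $k$-mixed if it contains states with $i_k<z_k$ and states with $i_k\ge z_k$. When such a block is split along coordinate $k$, at most one half is $k$-mixed. Hence the number $c_j$ of blocks of level $j$ on which $u_z$ is not constant satisfies $c_j\le d\,2^{j-\lfloor j/d\rfloor}$.

Put $a(x)=u_z(i^m_{\lfloor Lx\rfloor})$ and $b(y)=1_J(y)-|J|$. Let $A_j$ denote averaging over dyadic intervals of length $2^{-j}$. Write $a=\sum_{j=0}^qa_j$, with $a_0=A_0a$ and $a_j=A_ja-A_{j-1}a$. The function $a_j\otimes A_{q-j}b$ has integral zero and is constant on the cells of a dyadic grid with $L$ cells. It therefore sums to zero over the net. So $B^m(z,J)$ is the sum over the net of
$$f=\sum_{j=0}^qa_j\otimes(b-A_{q-j}b).$$
The terms are orthogonal and have integral zero. Moreover $\|a_0\|_2^2\le1$, $\|a_j\|_2^2\le c_{j-1}2^{-j-1}$ and $\|b-A_{q-j}b\|_2^2\le2^{j-1}/L$. Lemma 1 gives the bound $1+\frac12\sum_{j<q}c_j$, as required.

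Consider halving. The fair signs make each $y^m_\ell$ uniform. There are fewer than $(2L)^d$ dyadic boxes, each label lies in $(q+1)^d$ of them, and $\{\ell:i^m_\ell\ge z\}$ is a disjoint union of at most $q^d$ of them. So, in every class, the signs of the labels with $i^m_\ell\ge z$ sum to at most $\gamma=C_dq^{3d/2+1}$ in absolute value.

If $J'$ is a half of a dyadic interval $J$ and $|J'|\ge1/L$, it follows that $|B^m(z,J')|\le\frac12|B^m(z,J)|+\frac12\gamma$. By induction, $|B^m(z,J')|\le\gamma$. An arbitrary interval consists of at most $2q$ such intervals and two pieces of dyadic intervals of length $1/L$. Each piece contributes at most $\gamma+1$. □

## 3 Convergence

For a finite set $F\subset E$, let $\|f\|_F$ be the infimum of $\sum_z|c_z|$ over the finite expansions $f=\sum_zc_zu_z$ valid on $F$. This is a discrete form of the Hardy–Krause norm. Given a bounded function $u$ and a horizon $n$, put
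$$h_s:=P^su,\qquad \varepsilon_m:=\mu^{m+1}h_s-\mu^mh_{s+1},$$
where the indices $m$ and $s$ are always related by $s=n-m-1$. Then
$$\mu^nu-\mu P^nu=\sum_{0\le m<n}\varepsilon_m. \tag{1}$$
This decomposition is the usual starting point, as in [LT04, LLT08].

**Lemma 3** *For every function $f$ on $E$,*
$$|\varepsilon_m|\le\frac1L\sup_{z,J}|B^m(z,J)|\sum_e\|h_s\circ\phi_e-f\|_{I^m}. \tag{2}$$
*For a $\Delta$-balanced rule, $\mathbb E[\varepsilon_m\mid\mathcal F_m]=0$ and*
$$\mathbb E[\varepsilon_m^2\mid\mathcal F_m]^{1/2}\le\frac\Delta L\sum_e\|h_s\circ\phi_e-f\|_{I^m}. \tag{3}$$
*In particular, $\mathbb E\mu^n=\mu P^n$ and the $\varepsilon_m$ are orthogonal.*

*Proof.* Since $\sum_e(1_{J_e}-p_e)=0$, we have
$$\varepsilon_m=\frac1L\sum_e\sum_\ell(h_s\circ\phi_e-f)(i^m_\ell)\big(1_{J_e}(y^m_\ell)-p_e\big).$$
Insert an expansion of each $h_s\circ\phi_e-f$ and apply the triangle inequality, pointwise or in conditional $L^2$. □

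The freedom to subtract $f$ is essential. The norm of $h_s$ need not decay with $s$, whereas the differences in (3) will be small.

### 3.1 Single queues

Let $E$ be an interval of $\mathbb Z$. We call the chain *non-expansive* if
$$0\le\phi_e(i+1)-\phi_e(i)\le1\quad\text{whenever } i,i+1\in E. \tag{4}$$
This implies the hypothesis of [LT04, Proposition 1]. It holds for the maps $i\mapsto\min(b,\max(0,i+a))$ and $i\mapsto i-1_{\{i\ge k\}}$, and for their compositions. It thus covers finite or infinite buffers, several servers, and bounded batches whose excess customers are lost. Discard events of probability zero and put
$$\chi:=\sum_e\frac1{p_e},\qquad\sigma_n:=\max_{m\le n}\min_{c\in\mathbb R}\mathbb E|Y_m-c| .$$

Write $\nabla f(i)=f(i+1)-f(i)$ and $V_{[a,b]}(f)=\sum_{a\le i<b}|\nabla f(i)|$. Let $V(f)$ be the variation on all of $E$.

**Lemma 4** *Assume (4). Let $u=u_z$, $g_{s,e}:=h_s\circ\phi_e-h_{s+1}$ and $M\ge1$. There are numbers $\theta_s\ge0$ with $\sum_{s\ge0}\theta_s\le\log(1+M)$ such that, for all $s$ and all $a\le b$ in $E$,*
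$$\sum_ep_e\,V_{[a,b]}(g_{s,e})^2\le4\Big(1+\frac{b-a}M\Big)\theta_s .$$

The sequence $\nabla h_s$ is the law of the Siegmund dual chain [Sie76], and the proof measures its entropy production. Entropy increments are used in a similar way for harmonic functions in [BDKY15].

*Proof.* Put $\nu_s=\nabla h_s$ and $\nu_{s,e}=\nabla(h_s\circ\phi_e)$. These sequences are nonnegative with sums at most 1, and $\nu_{s+1}=\sum_ep_e\nu_{s,e}$. With $\alpha=1/M$, define
$$\Phi(v):=(v+\alpha)\log(1+v/\alpha)-v,\qquad\mathcal H_s:=\sum_i\Phi(\nu_s(i)).$$
For $v\geq 0$ we have $\Phi(v)\ge\Phi(0)=0$. Also $\mathcal H_0\le\Phi(1)\le\log(1+M)$.

By (4), $\nu_{s,e}(i)$ equals $\nu_s(\phi_e(i))$ if $\phi_e(i+1)>\phi_e(i)$, and is zero otherwise. The map $\phi_e$ is injective on the states of the first kind. Therefore
$$\sum_i\Phi(\nu_{s,e}(i))\le\mathcal H_s. \tag{5}$$
The inequality $\log t\ge2(1-t^{-1/2})$ gives
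$$\Phi(v)-\Phi(w)-\Phi'(w)(v-w)=(v+\alpha)\log\frac{v+\alpha}{w+\alpha}-v+w\ge\big(\sqrt{v+\alpha}-\sqrt{w+\alpha}\big)^2 .$$
Take $v=\nu_{s,e}(i)$ and $w=\nu_{s+1}(i)$ and average over $e$, which removes the linear term. Summing over $i$ and using (5), we obtain
$$\theta_s:=\sum_ep_e\sum_i\Big(\sqrt{\nu_{s,e}(i)+\alpha}-\sqrt{\nu_{s+1}(i)+\alpha}\Big)^2\le\mathcal H_s-\mathcal H_{s+1}.$$
So $\sum_s\theta_s\le\log(1+M)$. Finally, $\nabla g_{s,e}=\nu_{s,e}-\nu_{s+1}$ and
$$\sum_{a\le i<b}\Big(\sqrt{\nu_{s,e}(i)+\alpha}+\sqrt{\nu_{s+1}(i)+\alpha}\Big)^2\le4+4\alpha(b-a).$$
The Cauchy–Schwarz inequality completes the proof. □

**Theorem 1** *Suppose that the chain satisfies (4) and that the rule is $\Delta$-balanced. Let $M:=\min(|E|,1+L\sigma_n)$. For every $u$ of bounded variation,*
$$\mathbb E\big(\mu^nu-\mu P^nu\big)^2\le40\,\chi\,V(u)^2\,\frac{\Delta^2}{L^2}\,\log(1+M).$$
*For sorting with scrambled nets one can take $\Delta^2=1+\frac12\log_2L$.*

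*Proof.* Up to an additive constant, $u=\sum_z\nabla u(z-1)\,u_z$. By Minkowski's inequality it suffices to treat $u=u_z$.

Let $a_m$ and $b_m$ be the smallest and largest states of $I^m$, and let $V_{m,e}=V_{[a_m,b_m]}(g_{s,e})$. Then
$$\|g_{s,e}\|_{I^m}\le|g_{s,e}(a_m)|+V_{m,e}\le|\mu^mg_{s,e}|+2V_{m,e}.$$
For any $c$ we have $b_m-a_m\le\sum_\ell|i^m_\ell-c|$. Hence $\mathbb E(b_m-a_m)\le M$, and Lemma 4 gives
$$\sum_{m<n}\sum_ep_e\,\mathbb EV_{m,e}^2\le8\log(1+M).$$
The process $h_{n-m}(Y_m)$ is a martingale, with increment $g_{s,e}(Y_m)$ when event $e$ occurs. By Jensen's inequality and $\mathbb E\mu^m=\mu P^m$,
$$\sum_{m<n}\sum_ep_e\,\mathbb E(\mu^mg_{s,e})^2\le\sum_{m<n}\sum_ep_e\,\mathbb E\,g_{s,e}(Y_m)^2=\operatorname{Var}u_z(Y_n)\le\tfrac14 .$$
Now apply (3) with $f=h_{s+1}$, the Cauchy–Schwarz inequality in $e$, and Minkowski's inequality. This yields
$$\sum_{m<n}\mathbb E\varepsilon_m^2\le\chi\frac{\Delta^2}{L^2}\Big(\tfrac12+2\sqrt{8\log(1+M)}\Big)^2\le40\chi\frac{\Delta^2}{L^2}\log(1+M).\qquad□$$

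As an example, take the uniformized M/M/1/40 queue of [LT04] with $L=2^{16}$. Theorem 1 bounds the root mean square error of the loss probability by $1.2\cdot10^{-3}$ for every $n$. The bound of [LT04] exceeds 3 at $n=411$.

The exponent of $L$ is optimal, because $\mu^nu_z$ is a multiple of $1/L$. Some dependence on rare events is also unavoidable. Let $E=\{0,1\}$, $i^0=0$ and $u=u_1$. Let one event, of probability $1/n$, send both states to 1, and let the other do nothing. If $n\ge2L$, the number of paths that move in a step is an integer with conditional mean $a\le1/2$, so its conditional variance is at least $a/2$. Summing over the steps, every balanced rule has mean square error at least $(1-1/n)^{2n}/(2L)\ge1/(32L)$.

### 3.2 Networks

Let $E=\mathbb N^d$, with unit vectors $\mathbf e_1,\dots,\mathbf e_d$, and put $\mathbf e_0=0$. The index 0 stands for the outside. The events are the pairs $(j,k)\in\{0,\dots,d\}^2$ with $j\ne k$, together with the null event $(0,0)$. They act by
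$$\phi_{jk}(x)=\begin{cases}x-\mathbf e_j+\mathbf e_k&\text{if this vector is in } E,\\ x&\text{otherwise.}\end{cases}$$
We assume that, for some $\kappa>0$,
$$p_{00}\ge\kappa,\ \text{ and the graph }\{(j,k):p_{jk}\ge\kappa\}\text{ on }\{0,\dots,d\}\text{ is strongly connected.} \tag{6}$$
Every open Jackson network of single-server stations takes this form when it is uniformized at twice its total rate. In this subsection, constants $C,C_1,C_2$ depend only on $d$ and $\kappa$.

For $1\le j,k\le d$, let $\beta_j=\sum_{l\neq j}p_{jl}$ be the service probability, and let $r_{jk}=p_{jk}/\beta_j$, with $r_{jj}=0$. Let $\lambda$ be the least nonnegative solution of the traffic equations [GM84]
$$\lambda_k=p_{0k}+\sum_{j=1}^d\min(\lambda_j,\beta_j)\,r_{jk},$$
which is obtained by iteration from zero. Put
$$v_k:=(\lambda_k-\beta_k)^+,\qquad w_k:=(\beta_k-\lambda_k)^+,\qquad w:=\min_kw_k .$$
Thus $w>0$ exactly when all loads are below one. We set $1/0=\infty$.

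**Theorem 2** *Suppose that the network satisfies (6) and starts empty, and that the rule is $\Delta$-balanced. For $n\ge1$ let $H_n:=\log\big(L\min(n,1/w)\big)$. For every $z\in\mathbb Z^d$,*
$$\mathbb E\big(\mu^nu_z-\mathbb P[Y_n\ge z]\big)^2\le C\,\frac{\Delta^2}{L^2}\,H_n^{3d+1}.$$
*In particular, the root mean square error is at most $CL^{-1}H_n^{3d+5/2}$ for halving. For sorting and $d\ge2$, it is at most $CL^{-1/2-1/(2d)}H_n^{(3d+1)/2}$.*

The proof rests on three lemmas. We write $Y_k(t)$ for the $k$-th coordinate of $Y_t$, and $\nabla_kf(x)=f(x+\mathbf e_k)-f(x)$, so that $\nabla_0=0$. Every event map $\phi$ has the following property:
$$\phi(x+\mathbf e_k)=\phi(x)+\mathbf e_{k'}\ \text{ for some } k'\in\{0,\dots,d\},\quad\text{and } k'=k\text{ if } x_k\ge1. \tag{7}$$
So, along a fixed sequence of events, an extra customer remains one extra customer until it leaves. It does not move as long as its station would be occupied without it.

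The first lemma uses the interpolation argument for reverse Poincaré inequalities; compare [BGL14, Mün23].

**Lemma 5** *For bounded $f$, all $k$ and all $s\ge0$, we have $\|\nabla_kP^sf\|_\infty\le C(s+1)^{-1/2}\|f\|_\infty$.*

*Proof.* By (6), from any state $y$ the chain reaches each of $y$ and $y+\mathbf e_j$ in exactly $d$ steps with probability at least $\kappa^d$. Hence, for any function $F$,
$$|\nabla_jF(y)|^2\le2\kappa^{-d}\operatorname{Var}\big(F(Y_d)\mid Y_0=y\big). \tag{8}$$
Start the chain at $x$ and consider the martingale $G_t=P^{s+d-t}f(Y_t)$, $0\le t\le s+d$. By (7), for each $t\le s$ there is a random index $k_t$ such that $\nabla_kP^sf(x)=\mathbb E\,\nabla_{k_t}P^{s-t}f(Y_t)$. Applying (8) with $F=P^{s-t}f$, we get
$$|\nabla_kP^sf(x)|^2\le2\kappa^{-d}\,\mathbb E(G_{t+d}-G_t)^2 .$$
Sum over $t=0,\dots,s$. Each martingale increment is counted at most $d$ times, so $(s+1)|\nabla_kP^sf(x)|^2\le2d\kappa^{-d}\|f\|_\infty^2$. □

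We now fix
$$N:=\min\big(n,\lceil(L/w)^2\rceil\big),\qquad H:=\log(NL),\qquad\eta:=(NL)^{-d-3},$$
and note that $H\le4H_n$. The next lemma finds a box which contains the simulated states and from which the motion is diffusive. It adapts the contraction argument for the reflection map [HR81] to a Hölder seminorm.

**Lemma 6** *There are constants $C_1,C_2$ such that the box*
$$Q:=\{x\in\mathbb N^d:\ x_k\le C_1N\text{ and } w_kx_k\le C_1H\text{ for all } k\}$$
*and the number $K:=C_2\sqrt H\ge1$ have the following properties.*

*(a) If $Y_0=0$, then $\mathbb P[Y_m\notin Q]\le\eta$ for all $m\le n$.*

*(b) If $Y_0=x\in Q$, then with probability at least $1-\eta$,*
$$|Y_k(t)-x_k-v_kt|\le K\sqrt t\quad\text{for all } k\text{ and all } t\le N. \tag{9}$$

*Proof.* Start from an arbitrary state $x$. Let $U_k(t)$ count the service events at station $k$, among the first $t$ events, that find the station empty. Its conditional mean increment is $\beta_k1_{\{Y_k(t)=0\}}$. It follows that
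$$M_k(t):=Y_k(t)-x_k-p_{0k}t-\sum_jr_{jk}\big(\beta_jt-U_j(t)\big)+\beta_kt-U_k(t)$$
is a martingale, with increments bounded by 3. Put $W_k(t)=U_k(t)-w_kt$ and $Z_k=M_k-\sum_jr_{jk}W_j$. The traffic equations give
$$Y_k(t)=x_k+v_kt+Z_k(t)+W_k(t). \tag{10}$$

Let $[f]$ be the maximum of $|f(t')-f(t)|/\sqrt{t'-t}$ over $0\le t<t'\le N$. We claim that
$$[W_k]\le[Z_k]+\sqrt{w_kx_k},\qquad w_kY_k(t)\le w_kx_k+\tfrac14[Z_k]^2\quad(t\le N). \tag{11}$$
Drop the index $k$, and write $a=[Z]$ and $\tau=t'-t$. Note that $Y=0$ just after each increase of $U$.

Suppose first that $w_k>0$, so that $v_k=0$. Let $t_0\le t$ be the last time of increase of $U$, or $t_0=0$ if there is none. By (10),
$$Y(t)\le x+Z(t)-Z(t_0)-w_k(t-t_0). \tag{12}$$
Since $a\sqrt y-w_ky\le a^2/(4w_k)$, this proves the second inequality in (11). That inequality is trivial when $w_k=0$.

Next we bound $W(t')-W(t)$. It is nonpositive if $U(t')=U(t)$. Otherwise let $t_1\in(t,t']$ be the last time of increase. Then $Y(t_1)=0\le Y(t)$, and (10) gives
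$$W(t')-W(t)\le W(t_1)-W(t)\le Z(t)-Z(t_1)\le a\sqrt\tau .$$

In the other direction, $W(t)-W(t')\le w_k\tau$. This suffices unless $w_k>a/\sqrt\tau$. In that case (10), (12) and $Y(t')\ge0$ give
$$W(t)-W(t')\le x+a\sqrt{\tau+t-t_0}-w_k(t-t_0)\le x+a\sqrt\tau .$$
Thus $W(t)-W(t')\le a\sqrt\tau+\min(x,w_k\tau)\le(a+\sqrt{w_kx})\sqrt\tau$, and (11) is proved.

From (11) we obtain $[W_k]\le[M_k]+\sqrt{w_kx_k}+\sum_jr_{jk}[W_j]$. By (6), the $d$-th power of the substochastic matrix $(r_{jk})$ has row sums at most $1-\kappa^d$. Summing its powers, we get
$$[W_k]+[Z_k]\le C\max_j\big([M_j]+\sqrt{w_jx_j}\big). \tag{13}$$
By Azuma's inequality and a union bound over $j,t,t'$, we have $\max_j[M_j]\le C\sqrt H$ with probability at least $1-\eta$. For $x=0$, inequalities (11) and (13) and the bound $Y_k(m)\le m$ give (a) for $m\le N$, with a suitable $C_1\ge2d+3$. For $x\in Q$, equations (10) and (13) give (b).

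It remains to prove (a) when $N<n$. Then $w>0$, and the stationary law is a product of geometric laws with ratios $\lambda_k/\beta_k\le1-w_k$ [Jac57]. By (7), the chain started empty lies below the stationary chain driven by the same events. Hence
$$\mathbb P[Y_k(m)>y]\le\exp(-w_ky)\quad\text{for all } m\text{ and } y\ge0. \tag{14}$$
Also $wN\ge L\sqrt N\ge H$, so the second constraint in $Q$ implies the first. Therefore $\mathbb P[Y_m\notin Q]\le d\exp(-C_1H)\le\eta$. □

The third lemma is the main estimate. An extra customer can be inserted later without changing the outcome, as long as its station stays busy. We use this to separate several difference operators in time, and then apply Lemma 5 to each one.

**Lemma 7** *Let $u=u_z$. For $0\le s<N$ and every event $e$,*
$$\|h_s\circ\phi_e-h_s\|_Q\le C\,H^{3d/2}(s+1)^{-1/2}.$$

*Proof.* For $a\in\mathbb N$ put $T(a)=\min(s,\lfloor a^2/K^2\rfloor)$ and
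$$\omega_k(a):=\begin{cases}0&\text{if } a\ge K\sqrt s\ \text{ and }\ |a+v_ks-z_k|>K\sqrt s+d+1,\\ (T(a)+1)^{-1/2}&\text{otherwise.}\end{cases}$$
For $a<K\sqrt s$ we have $\omega_k(a)\le\min(1,K/a)$. There are at most $2K\sqrt s+2d+3$ other nonzero values, each equal to $(s+1)^{-1/2}$. Therefore
$$\sum_{a\ge0}\omega_k(a)\le CK\big(1+\log(s+1)\big)\le CH^{3/2}. \tag{15}$$

For $S\subset\{1,\dots,d\}$ let $\nabla_S=\prod_{k\in S}\nabla_k$. We claim that, for $x\in Q$ and $1\le c\le d$,
$$|\nabla_c\nabla_Sh_s(x)|\le C(s+1)^{-1/2}\prod_{k\in S}\omega_k(x_k)+C\eta. \tag{16}$$

The mixed difference is an alternating sum of $2^{|S|+1}$ expectations. They correspond to paths started from $x$ with some extra customers. Drive all these paths with the same events, and call the event sequence *good* if the path from $x$ satisfies (9). The other sequences contribute at most $C\eta$.

On a good sequence, $Y_k(t)\ge1$ for $t<T(x_k)$, and this remains true when customers are added. By (7), adding a customer to station $k$ at time 0 then has the same effect as adding it at any time up to $T(x_k)$. This holds whatever other customers are added.

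Suppose first that $\omega_k(x_k)=0$ for some $k\in S$. Then $T(x_k)=s$. On a good sequence, the customer added at $k$ only raises the final $k$-th coordinate by one. All the paths have their final $k$-th coordinate in $[Y_k(s),Y_k(s)+d+1]$, and by (9) this interval lies on one side of $z_k$. So the terms cancel in pairs and (16) holds.

Otherwise, list $S$ as $k_1,\dots,k_l$ in order of increasing $T(x_k)$. Put
$$t_j=\lfloor T(x_{k_j})/(2d)\rfloor\quad(1\le j\le l),\qquad t_{l+1}=s-t_1-\dots-t_l\ge s/2 .$$
Then $t_1+\dots+t_j\le T(x_{k_j})$. On a good sequence we may thus postpone the addition at $k_j$ to time $t_1+\dots+t_j$, for each $j$. The customer at $c$ is still added at time 0. This shows that
$$\big|\nabla_c\nabla_Sh_s(x)-\nabla_cP^{t_1}\nabla_{k_1}P^{t_2}\cdots\nabla_{k_l}P^{t_{l+1}}u_z(x)\big|\le C\eta .$$
By $l+1$ applications of Lemma 5, the second term is at most $C\prod_{j\le l+1}(t_j+1)^{-1/2}$ in absolute value. Since $t_j+1\ge(T(x_{k_j})+1)/(2d)$ for $j\le l$, claim (16) follows.

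By telescoping in each coordinate, any function $f$ satisfies on $Q$
$$f=\sum_S\ \sum_{\substack{x\in Q\\ x_k=0\text{ for } k\notin S}}\nabla_Sf(x)\;u_{x+\mathbf e_S},\qquad\mathbf e_S:=\sum_{k\in S}\mathbf e_k. \tag{17}$$
Take $f=\nabla_ch_s$. By (15), (16) and $\eta|Q|\le CN^{-3}$, the absolute values of the coefficients sum to at most $CH^{3d/2}(s+1)^{-1/2}$.

Finally, $h_s\circ\phi_{0k}-h_s=\nabla_kh_s$, and for $j\ge1$,
$$(h_s\circ\phi_{jk}-h_s)(x)=1_{\{x_j\ge1\}}\,(\nabla_kh_s-\nabla_jh_s)(x-\mathbf e_j).$$
An expansion of the last function on $Q$ is obtained from (17) by replacing each $u_y$ with $u_{y+\mathbf e_j}$. □

*Proof of Theorem 2.* Consider the last $N$ terms of (1). By Lemmas 3 and 6(a), the array $I^m$ lies in $Q$ except with probability at most $L\eta$. We always have $|\varepsilon_m|\le1$. Using (3) with $f=h_s$ and Lemma 7, we find
$$\sum_{m=n-N}^{n-1}\mathbb E\varepsilon_m^2\le C\frac{\Delta^2}{L^2}H^{3d}\sum_{s<N}\frac1{s+1}+NL\eta\le C\frac{\Delta^2}{L^2}H^{3d+1}.$$
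If $N=n$, this is the result.

If $N<n$, the earlier terms sum to $(\mu^{n-N}-\mu P^{n-N})h_N$. By Jensen's inequality, Lemma 5 and (14), its mean square is at most
$$\mathbb E\big(h_N(Y_{n-N})-h_N(0)\big)^2\le\frac CN\,\mathbb E\|Y_{n-N}\|_1^2\le\frac C{Nw^2}\le\frac C{L^2}.$$
The two particular cases follow from Proposition 1. □

## 4 Deterministic Nets

We return to $d=1$ and replace the scrambled nets with deterministic nets $X^0,X^1,\dots$. For an integer $r\ge2$, let $\mathcal C_r$ be the class of non-expansive chains, with arbitrary initial state, such that
$$\phi_1\le\phi_2\le\cdots,\qquad|\phi_e(i)-i|\le r,\qquad p_e\ge1/r .$$
Since the maps are ordered, transitions are generated by inversion. When the nets are consecutive blocks of one sequence, the method is exactly that of [LT04]. As in that paper, the error is measured by
$$D^\star(I^n,\mu P^n)=\sup_z|\mu^nu_z-\mu P^nu_z| .$$

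**Proposition 2** *For a chain in $\mathcal C_r$ and $u=u_z$, there are numbers $c_m$, not depending on the nets, such that*
$$|\varepsilon_m|\le c_m,\qquad\sum_{m<n}c_m^2\le32\,r^2q^2L^{-2}\log(2rn+2). \tag{18}$$
*In particular, any sequence of nets gives $D^\star(I^n,\mu P^n)\le6rq\sqrt{n\log(2rn+2)}/L$.*

*Proof.* After sorting, the labels with $i^m_\ell\ge z$ form at most $q$ dyadic blocks. In a block of size $2^j$, the $y^m_\ell$ fall one in each dyadic interval of length $2^{-j}$. Hence $|B^m(z,J)|\le2q$.

Extend the maps to $\mathbb Z$ by keeping $\phi_e(i)-i$ constant beyond the ends of $E$. For $s<n$, the function $g_{s,e}$ vanishes for $i\le z-rn-1$ and for $i\ge z+rn$. By (2) we may take $c_m=2qL^{-1}\sum_eV(g_{s,e})$. Lemma 4 with $M=2rn+1$, together with $\chi\le r^2$, gives (18). The last assertion follows from (1) and the Cauchy–Schwarz inequality. □

### 4.1 Consecutive blocks: the M/M/1 queue

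Let $E=\mathbb N$, $i^0=0$, $\phi_1(i)=\max(i-1,0)$ and $\phi_2(i)=i+1$, with $p_2/p_1=\rho$. For the original choice of nets, the factor $\sqrt n$ in Proposition 2 cannot be removed.

**Theorem 3** *Let $X^0,X^1,\dots$ be the consecutive blocks of any $(0,2)$-sequence in base 2. If $\rho\le1$, all simulated states remain below $7L$ forever. If $\rho=1$ and $n\ge C\log L$, then*
$$D^\star(I^n,\mu P^n)\ge\frac c{\sqrt{\log L}}\min\Big(1,\frac{\sqrt n}L\Big).$$
*Here $c$ and $C$ are positive absolute constants.*

*Proof.* Sorting preserves coordinatewise inequalities between arrays. So the sorted array for $\rho<1$ lies below that for $\rho=1$, and we may assume $\rho=1$.

Let $\xi^m_\ell=1$ if $y^m_\ell\ge1/2$, and $\xi^m_\ell=-1$ otherwise. The set $X^{2m}\cup X^{2m+1}$ is a $(0,q+1,2)$-net, so $\xi^{2m}_\ell+\xi^{2m+1}_\ell=0$. For fixed $\ell$, any sum of $\xi^m_\ell$ over consecutive steps therefore lies in $[-2,2]$.

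Take the arrays in sorted order. From $i^{m+1}_0\le\max(i^m_0+\xi^m_0,0)$ we get $i^m_0\le2$ for all $m$. Let $G^m=i^m_{\ell+1}-i^m_\ell$. If $G^m\le1$, then $G^{m+1}\le3$. If $G^m\ge2$, no path below the gap can overtake a path above it in one step, so
$$G^{m+1}\le G^m+\xi^m_{\ell+1}-\xi^m_\ell .$$
Going back to the last time at which the gap was at most 1, we find $G^m\le7$. This proves the first assertion. It also shows that any 7 consecutive integers of $[0,i^n_{L-1}]$ include a simulated state.

Let $S_n$ be a simple symmetric random walk. Then $Y_n$ has the law of $\max_{m\le n}S_m$. By the reflection principle,
$$f(k):=\mathbb P[Y_n=k]=\mathbb P\big[S_n\in\{k,k+1\}\big].$$
Consequently $f(0)\ge1/(2\sqrt n)$ and $f(k)\le\exp(-k^2/(2n))$. Moreover $f(k+1)/f(k)\ge1-2(k+1)/n$ for $k<n$.

Put $\theta=\log(14L)$ and $\tau=\lfloor\sqrt{n/\theta}\rfloor$. Let $k_0$ be the least $k\geq 0$ with $f(k)\le1/(14L)$, so that $k_0\le\sqrt{2n\theta}+1$. If $C$ is large, then $\tau\ge28$, and the ratios above are at least $1-10\sqrt{\theta/n}\ge1/2$ for $k<k_0+2\tau$. Starting from $f(k_0-1)$, or from $f(0)$ if $k_0=0$, we obtain
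$$f(k)\ge c'\min(L^{-1},n^{-1/2})\quad\text{for } k_0\le k<k_0+2\tau,$$
with an absolute constant $c'>0$.

If $i^n_{L-1}<k_0+\tau$, the array misses the mass of $[k_0+\tau,k_0+2\tau)$, and $D^\star\ge c'\tau\min(L^{-1},n^{-1/2})$. Otherwise, $[k_0,k_0+\tau)$ contains at least $\tau/7-1$ paths. Its probability is at most $\tau/(14L)$, because $f$ is nonincreasing. Then $2D^\star\ge\tau/(28L)$. Both cases give the result. □

Thus, on the critical queue, the original scheme is better than MC for $n\ll L/\log^3L$ and worse for $n\gg L\log L$. For $\rho<1$, its error satisfies $\liminf_nD^\star\ge\rho^{7L}$, which tends to 1 as $\rho\to1$. The inputs received by each rank are too regular in time, and the paths stop spreading. This does not conflict with the experiments of [LT04], whose queues have small buffers.

### 4.2 One sequence of nets for all horizons

**Theorem 4** *For every $L$ there is a sequence of nets such that, for all $r\geq 2$, all chains in $\mathcal C_r$ and all $n\ge1$,*
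$$D^\star(I^n,\mu P^n)\le C\,r^2\,\frac{\log L\,\log(rnL)}L,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\mathcal G(r,n)$ consist of the chains in $\mathcal C_{2r}$ on $\mathbb Z$, started at 0, with two further properties. Each function $\phi_e(i)-i$ is constant for $i\le-rn$ and for $i\ge rn$. The endpoints of the $J_e$ are multiples of $1/(2rnL)$.

There are at most $2r$ events. By (4), each function $\phi_e(i)-i$ is nonincreasing, with values in $[-2r,2r]$. Hence $|\mathcal G(r,n)|\le(rnL)^{Cr^2}$. Only thresholds with $|z|\le2rn$ can give a nonzero error at time $n$.

Choose independent scrambled nets. By (18) and Azuma's inequality, the stated bound, with $C$ large, holds at time $n$ for every chain of $\mathcal G(r,n)$ except with probability $(rnL)^{-2}$. These probabilities sum over $r$ and $n$ to less than 1. Fix a sequence of nets for which no exception occurs.

Now take a chain in $\mathcal C_r$ and a horizon $n$. Extend the chain to $\mathbb Z$, translate its initial state to 0, and make each $\phi_e(i)-i$ constant beyond $\pm rn$. This does not affect the error at time $n$. Rounding all endpoints of the $J_e$ down, or all up, produces two chains of $\mathcal G(r,n)$.

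The value $\phi_e(i)$ is nondecreasing in both $e$ and $i$. By induction on the step, the sorted arrays of these two chains enclose that of the given chain. Their laws at time $n$ are within total variation distance $nr/(2rnL)<1/L$ of $\mu P^n$. The bound therefore extends to the given chain. □

## 5 Continuous Time and Steady State

### 5.1 Uniformization

Let a continuous time network have generator $\Lambda(P-\mathrm{Id})$, with $P$ as in Section 3.2. Following [LT04], we weight the arrays with Poisson probabilities:
$$\widehat p:=\sum_{k=0}^{n_0}e^{-\Lambda t}\frac{(\Lambda t)^k}{k!}\,\mu^ku_z,\qquad n_0:=\lceil2\Lambda t+\log L\rceil .$$

**Corollary 1** *Suppose that the network satisfies (6) and starts empty. Let $p$ be the probability that its state at time $t$ is at least $z$. With the halving rule,*
$$\big(\mathbb E(\widehat p-p)^2\big)^{1/2}\le C\,L^{-1}\log^{3d+5/2}\big(L(1+\Lambda t)\big),$$
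*where $C$ depends only on $d$ and $\kappa$.*

*Proof.* Let $R$ be Poisson with mean $\Lambda t$. The truncation error is at most $\mathbb P[R>n_0]\le\exp((e-1)\Lambda t-n_0)\le1/L$. By Minkowski's inequality and Theorem 2, the remaining error is at most $CL^{-1}\,\mathbb E\log^{3d+5/2}(L(1+R))$. Now
$$\log(L(1+R))\le\log(L(1+\Lambda t))+\log^+\frac{1+R}{1+\Lambda t}.$$
The last ratio has mean 1, so every moment of its $\log^+$ is bounded independently of $\Lambda t$. □

Accuracy $\varepsilon$ therefore costs $(1+\Lambda t)/\varepsilon$ expected operations, up to logarithmic factors. Standard MC needs order $(1+\Lambda t)/\varepsilon^2$ when $p$ is bounded away from 0 and 1.

### 5.2 Steady state

**Corollary 2** *Suppose that the chain satisfies (4) and has a stationary law $\pi$ with $\bar\sigma:=\sum_i\pi\{i\}|i-i^0|<\infty$. With sorting and scrambled nets, for every $n$ and every $u$ of bounded variation,*
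$$\mathbb E(\mu^nu-\pi u)^2\le(\mu P^nu-\pi u)^2+20\chi V(u)^2\,\frac{(q+2)\log(2+2L\bar\sigma)}{L^2}.$$

*Proof.* Drive $Y$ and a stationary copy $\widetilde Y$ with the same events. By (4), $|Y_m-\widetilde Y_m|\le|i^0-\widetilde Y_0|$. Hence $\mathbb E|Y_m-i^0|\le2\bar\sigma$, and $\sigma_n\le2\bar\sigma$ for all $n$. Apply Theorem 1 and $\mathbb E\mu^n=\mu P^n$. □

The first term is the initialization bias, which MC shares. It tends to zero for an irreducible aperiodic chain. For the M/M/1 queue, the second term depends on the distance to saturation only through $\log(1/(1-\rho))$.

## 6 Conclusions

For non-expansive queues, and for Jackson networks started empty, simulating the paths together gives an error of order $1/L$ up to logarithmic factors, at all horizons and through the critical load. Sorting suffices in one dimension. In higher dimension we obtain this rate with balanced halving. The way in which the nets vary from step to step matters: independent scrambling works, while consecutive blocks of a $(0,2)$-sequence can fail.

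Several questions remain. The powers of the logarithm in Theorem 2 are large, and we have not tested the halving rule numerically. The sequence of Theorem 4 is not explicit. For networks, our proof does not cover finite buffers or general initial states. Finally, Section 5 still uses uniformization, so the question of [LT04] on continuous time simulation without it is not settled here.
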